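# Every Rotation in n − 1 Parallel Givens Steps When 4 Divides n

Claude

*Autonomous unpublished manuscript*

## Abstract

Givens coordinate descent learns the rotation of a product quantization index in steps, each made of $n/2$ Givens rotations on disjoint coordinate pairs. How many steps does it take before every rotation is reachable? Counting parameters gives at least $n-1$. The known constructions use $n$ steps unless $n$ is a power of two. We prove that $n-1$ steps suffice whenever $4\mid n$, using a fixed schedule with three distinct matchings. For a product quantizer with subspaces of dimension $d$, the optimal number is $n-d$ for all the usual block sizes. The same argument gives a universal mesh of optimal depth $n-1$ for $U(n)$, for every even $n$. In the real case, evenness alone is not enough: no fixed schedule of five steps covers $SO(6)$. The positive results rest on an exact computation of the degree of a map onto a flag manifold.

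## 1 Introduction

Jiang et al. (2022) train the rotation in a product quantization (PQ) index by Givens coordinate descent (GCD). They motivate it with two facts. The first is Hurwitz's lemma, that every element of $SO(n)$ is a product of $\binom n2$ Givens rotations. The second is that, for even $n$, the $n/2$ rotations on a perfect matching commute and can be applied in one parallel step.

Since $\binom n2=(n-1)\cdot\frac n2$, it is natural to ask whether the two facts can be combined without waste:

> Is every element of $SO(n)$ a product of $n-1$ parallel steps?

Such a product has exactly as many angles as $SO(n)$ has dimensions. If its matchings form a round-robin tournament, it covers a neighbourhood of the identity. Covering the whole group is a global question, and we will see that the round-robin schedule can fail.

### 1.1 Factorizations into Givens Rotations

**Triangular elimination**, as in Hurwitz (1897) and Reck et al. (1994), runs in $2n-3$ parallel steps.

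**Rectangular elimination** (Clements et al., 2016) takes $n$ steps, for real as well as unitary matrices. This is optimal for odd $n$. To our knowledge it is the best previous bound for every even $n$ that is not a power of two.

**The cosine–sine decomposition** (see Paige and Wei, 1994) turns $L$ steps in dimension $m$ into $2L+1$ steps in dimension $2m$. Applied recursively, it gives $n-1$ steps when $n$ is a power of two.

**Braided meshes** with a reduced layer count were proposed for unitary matrices by Marchesin et al. (2025) and evaluated by simulation. We know of no proof of their exact universality.

**Approximate factorization** is a different problem, studied by Frerix and Bruna (2019). All factorizations in this paper are exact.

### 1.2 Topological Existence Proofs

We use the manifolds of Bott and Samelson (1958) and the fibre integration formula of Borel and Hirzebruch (1959). Nonvanishing in the cohomology of a flag manifold has been used before to obtain matrix normal forms, for example by An and Đoković (2010). It is also known that real problems with even block sizes mirror complex ones through Pontryagin classes (Fehér and Matszangosz, 2020). Our addition is the application to parallel schedules, together with the degree computation that it requires.

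### 1.3 Our Contributions

- For $4\mid n$, we show that the optimal number of steps for $SO(n)$ is $n-1$ (Theorem 1). This includes dimensions such as 96, 100, 300, 384 and 768.
- For PQ, where rotations inside a subspace do not matter, we show that the optimal number is $n-d$ under mild divisibility conditions (Theorem 2).
- For every even $n$, we show that $n-1$ layers of two-coordinate unitaries on a ring cover $U(n)$, which is optimal (Theorem 3).
- We show that no fixed schedule of five steps covers $SO(6)$ (Theorem 4). It follows that Hurwitz's lemma depends on the order of its factors for every $n\ge6$.

## 2 Method

### 2.1 Steps and Schedules

Unless stated otherwise, $n$ is even. Let $R_{ij}(\theta)$ be the rotation by $\theta$ in the plane of coordinates $i,j$.

**Definition 1.** For a perfect matching $M$ of $\{1,\dots,n\}$, let $T(M)$ be the group of matrices $\prod_{(i,j)\in M}R_{ij}(\theta_{ij})$ with arbitrary angles. Its elements are *steps*. A *schedule* of $L$ steps is a sequence $M_1,\dots,M_L$, and it *reaches* the set $T(M_1)\cdots T(M_L)$.

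Write $n=Dd$ and divide the coordinates into $D$ consecutive blocks of size $d$. Let $H_d=SO(d)^D$ be the corresponding block diagonal group.

A rotated product quantizer is a map $X\mapsto\phi(XR)R^\top$, where $\phi$ quantizes each block with its own codebook. If $R=R'h$ with $h\in H_d$, the same map is obtained from $R'$ by rotating the codebooks. For PQ it is therefore enough to reach $R$ modulo $H_d$.

### 2.2 Ring Schedule

Let $D$ be even, and place the blocks $1,\dots,D$ on a ring, with indices modulo $D$. *Layer* $t$ consists of the pairs $(s,s+1)$ with $s\equiv t\pmod2$. Let
$$K_t\cong SO(2d)^{D/2}$$
be the group that applies an arbitrary rotation to each pair of blocks in layer $t$.

Let $N_t$ be the perfect matching that joins corresponding coordinates of paired blocks. The cosine–sine decomposition, which is the Cartan decomposition of $SO(2d)$ relative to $SO(d)\times SO(d)$, states that
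$$K_t=H_d\,T(N_t)\,H_d. \tag{1}$$

**Definition 2.** Let $4\mid n$ and $d=2$, and put $M=\{(1,2),(3,4),\dots,(n-1,n)\}$. The *ring schedule* is
$$M,\ N_1,\ M,\ N_2,\ M,\ \dots,\ N_{n/2-1},\ M .$$

It has $n-1$ steps, and $N_t$ depends only on the parity of $t$. For $n=12$,
$$N_{\rm odd}=(1,3)(2,4)(5,7)(6,8)(9,11)(10,12),$$
$$N_{\rm even}=(3,5)(4,6)(7,9)(8,10)(11,1)(12,2).$$

### 2.3 Complexity Analysis

The following lower bounds hold even if the matchings are chosen after seeing the target, as in the greedy variants of GCD. A *unitary step* applies an element of $U(2)$ to each pair of a perfect matching.

**Lemma 1.** Each of the following sets has measure zero:

1. the elements of $SO(n)$ reachable in fewer than $n-1$ steps;
2. the elements of $SO(n)/H_d$ reachable in fewer than $n-d$ steps;
3. the elements of $U(n)$ reachable in fewer than $n-1$ unitary steps.

*Proof.* There are finitely many schedules of length $L$, and each gives a smooth map of $Ln/2$ angles. The first two spaces have dimensions $n(n-1)/2$ and $n(n-d)/2$.

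Every element of $U(2)$ is $\operatorname{diag}(z,1)R_{12}(\theta)$, with $|z|=1$, times a diagonal unitary. Passing the diagonal factors to the right leaves $Ln+n$ parameters, while $\dim U(n)=n^2$. ∎

### 2.4 Reachability Analysis

All our upper bounds come from the next proposition, which is proved in the Appendix.

**Proposition 1.** Let $D$ be even and $n=Dd$.

1. If $d$ is even, then $SO(n)=K_1K_2\cdots K_{D-1}$.
2. For every $d$, the same identity holds for $U(n)$, with $K_t\cong U(2d)^{D/2}$.

**Theorem 1.** If $4\mid n$, the ring schedule reaches all of $SO(n)$. Its length $n-1$ is optimal.

*Proof.* Take $d=2$, so that $D=n/2$ is even and $H_2=T(M)$. Substitute (1) into Proposition 1 and merge adjacent copies of $H_2$:
$$SO(n)=H_2\,T(N_1)\,H_2\,T(N_2)\cdots T(N_{D-1})\,H_2 .$$
Optimality follows from Lemma 1. ∎

**Theorem 2.** Let $n=Dd$. Suppose that either

- (a) $D$ is even, and $d=2$ or $4\mid d$; or
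- (b) $D$ is arbitrary, and $d=4$ or $8\mid d$.

Then a fixed schedule of $n-d$ steps reaches every element of $SO(n)$ modulo $H_d$, and this length is optimal. In particular, the schedule realizes every rotated product quantizer with these block sizes.

*Proof.* In case (a), Proposition 1 and (1) give
$$SO(n)=\big(H_dT(N_1)\big)\cdots\big(H_dT(N_{D-1})\big)H_d .$$
The group $H_d$ is reached in $d-1$ steps. This is trivial for $d=2$, and otherwise follows from Theorem 1 applied to all blocks at once. Omitting the last factor leaves $(D-1)d=n-d$ steps.

In case (b), apply Proposition 1 to the $2D$ half-blocks of size $d/2$. The last factor $K_{2D-1}$ equals $H_d$, which contains $H_{d/2}$. As in (a), each of the other $2D-2$ factors costs $d/2$ steps, for a total of $n-d$.

Optimality follows from Lemma 1. ∎

**Theorem 3.** For even $n$, every element of $U(n)$ is a product of $n-1$ unitary steps that alternate between the matchings $(1,2)(3,4)\cdots(n-1,n)$ and $(2,3)(4,5)\cdots(n,1)$. This length is optimal.

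*Proof.* Use part 2 of Proposition 1 with $d=1$, and Lemma 1. ∎

## 3 An Obstruction in Dimension Six

Theorem 3 suggests that $n-1$ real steps might also suffice for every even $n$. For fixed schedules this is false.

**Theorem 4.** No schedule of five steps reaches all of $SO(6)$.

*Proof.* If two consecutive matchings share a pair, the two rotations on that pair merge. Only 14 angles remain, which is too few.

Otherwise the union of any two consecutive matchings is a 6-cycle. We can then name the pairs of $M_t$ as $V^t_1,V^t_2,V^t_3$ so that $V^t_i\cap V^{t+1}_j$ is empty for $i=j$ and is a single coordinate for $i\ne j$.

**The target.** Put $\omega=(1+\sqrt{-1})/3$ and
$$W=\begin{pmatrix}\omega&\omega-1&\omega\\ \omega&\omega&\omega-1\\ \omega-1&\omega&\omega\end{pmatrix}.$$
This matrix is unitary. It multiplies $(1,1,1)^\top$ by $\sqrt{-1}$, and acts as minus a cyclic shift on the orthogonal complement.

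Identify each row plane $V^1_i$, and separately each column plane $V^5_h$, isometrically with $\mathbb C$. Let $U$ be the real orthogonal matrix whose $(i,h)$ block is multiplication by $W_{ih}$. Reversing one identification if necessary, we have $\det U=1$.

Suppose that $U=G_1\cdots G_5$ with $G_t\in T(M_t)$, and put $C=G_2G_3G_4$. The blocks of $G_1$ and $G_5$ are multiplications by unit complex numbers. Hence the $(i,h)$ block of $C$ is multiplication by $\xi_iW_{ih}\eta_h$, where $|\xi_i|=|\eta_h|=1$.

**Entries of $C$.** For $t=2,3,4$, consider the $2\times2$ block of $G_t$ on $V^t_j$. Label each row by the index of the pair of $M_{t-1}$ containing it, and each column by the index of the pair of $M_{t+1}$ containing it. The two entries with equal row and column labels have a common modulus, and so do the other two entries. Denote these two moduli by
$$(a_j,b_j)\ \text{ for }G_2,\qquad (c_j,s_j)\ \text{ for }G_3,\qquad (a'_j,b'_j)\ \text{ for }G_4 .$$
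Each of these pairs is a unit vector.

Let $j\neq l$, and let $m$ be the third index. Only $V^3_m$ meets both $V^2_j$ and $V^4_l$. So the entry of $C$ in row $V^1_i\cap V^2_j$ and column $V^4_l\cap V^5_h$ is a single product, of modulus
$$\begin{Bmatrix}a_j&\text{if }i=m\\ b_j&\text{if }i\ne m\end{Bmatrix}\cdot s_m\cdot\begin{Bmatrix}a'_l&\text{if }h=m\\ b'_l&\text{if }h\ne m\end{Bmatrix}. \tag{2}$$

Each $(i,h)$ block of $C$ is $|W_{ih}|$ times an orthogonal matrix. Its diagonally opposite entries therefore have equal moduli, and its rows have norm $|W_{ih}|$. For $\{i,h,g\}=\{1,2,3\}$, applying (2) to the blocks $(i,h)$ and $(i,i)$ gives
$$a_hs_ib'_g=b_gs_ha'_i, \tag{3}$$
$$|W_{ih}|^2=(a_hs_ib'_g)^2+(b_hs_gb'_i)^2, \tag{4}$$
$$s_i\,(a_ha'_g-a_ga'_h)=0. \tag{5}$$

**Case 1: some $s_g=0$.** Take $(i,h)=(g+1,g+2)$ modulo 3. By (2), the four entries of $C$ in rows $V^2_h$ and columns $V^4_i$ vanish. So there are unit complex numbers $u_\alpha,v_\beta$ such that $u_\alpha W_{\alpha\beta}v_\beta$ is purely imaginary for $\alpha\in\{i,g\}$ and $\beta\in\{h,g\}$. It follows that
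$$\frac{W_{ih}W_{gg}}{W_{ig}W_{gh}}=\frac{\omega-1}{\omega}$$
is real, which is false.

**Case 2: all $s_g>0$.** We first show that $a=a'$. By (3), if one of these vectors is zero then so is the other. If both are nonzero, (5) gives $a'=\lambda a$ with $\lambda>0$. Adding (3) to its version with $i$ and $h$ exchanged yields
$$(a_hs_i+a_is_h)(b'_g-\lambda b_g)=0 .$$
Choose $h$ with $a_h>0$. Then $(a'_g,b'_g)=\lambda(a_g,b_g)$, which forces $\lambda=1$.

Thus $a=a'$ and $b=b'$. Equations (3) and (4) now give $|W_{ih}|=|W_{hi}|$. This contradicts $|\omega-1|\ne|\omega|$. ∎

By rectangular elimination, the shortest schedule that reaches $SO(6)$ therefore has exactly six steps.

Hurwitz's lemma is often quoted without an order on its factors, as in Lemma 1 of Jiang et al. (2022). It is valid in the usual elimination orders, but not in all orders.

**Corollary 1.** For every $n\ge6$, even or odd, the pairs $i<j$ can be ordered so that the products $\prod R_{ij}(\theta_{ij})$ miss a nonempty open subset of $SO(n)$.

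*Proof.* The set of products is compact, so it is enough to miss one matrix. For $n=6$, list the pairs by the five rounds of a round-robin tournament and apply Theorem 4.

Suppose that an order on $n-1$ coordinates gives a set $S\ne SO(n-1)$. This set is invariant under left multiplication by diagonal sign matrices of determinant one. Indeed, $R_{ij}(\pi)$ passes through the other factors, changing only the signs of angles, and is absorbed by the factor $R_{ij}$.

Place $Q=R_{1n}(\theta_1)\cdots R_{n-1,n}(\theta_{n-1})$ in front of this order. If $U\in SO(n-1)$ lies in $QS$, then $Q_{nn}=\prod_i\cos\theta_i=1$. So $Q$ is a diagonal sign matrix in $SO(n-1)$, and $U\in S$. The extended order therefore still misses $SO(n-1)\setminus S$. ∎

## 4 Conclusion

When $4\mid n$, parallel Givens steps cover $SO(n)$ with no redundant angle. The same is true for product quantizers under the conditions of Theorem 2, and for $U(n)$ in every even dimension.

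These are existence results. They give no efficient algorithm for the angles, and they do not say that gradient steps will find them. We have also not settled the real case $n\equiv2\pmod4$ with $n\ge10$, where the optimum is $n-1$ or $n$. For $n=6$, Theorem 4 leaves open whether five steps suffice when the schedule may depend on the target.

## Appendix A: A Sum over Routings

This appendix evaluates a sum of rational functions. Appendix B uses it to show that the multiplication map in Proposition 1 induces a map of nonzero degree.

Let $D=2r$, and number the sites of the ring $0,\dots,D-1$. In a pair $(s,s+1)$ of a layer, call $s$ the *left end* and $s+1$ the *right end*.

Take a finite set of tokens, with a variable $y_i$ for each token $i$. An *arrangement of type* $q=(q_0,\dots,q_{D-1})$ is an ordered partition $B=(B_0,\dots,B_{D-1})$ of the tokens with $|B_s|=q_s\ge0$. Put
$$[I,J]=\prod_{i\in I,\ j\in J}(y_i-y_j),\qquad \Delta(B)=\prod_{0\le s<s'<D}[B_s,B_{s'}].$$

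A *routing of type* $q$ is a sequence $B^0,\dots,B^{D-1}$ of arrangements in which $B^0$ has type $q$. To obtain $B^t$ from $B^{t-1}$, each pair $(s,s+1)$ of layer $t$ pools its tokens and divides them again, with the two sizes exchanged. The weight of the routing is
$$\prod_{t=1}^{D-1}\ \prod_{s\equiv t\ (2)}\frac1{[B^t_s,B^t_{s+1}]}.$$
Let $\Omega(B^0,B)$ be the total weight of the routings from $B^0$ to $B$.

The sizes travel along *lines*, which we index modulo $r$. The line $L_j$ has size $q_{2j}$. It starts at site $2j$, moves left in every layer, and ends at site $2j+1$. The line $R_j$ has size $q_{2j+1}$. It starts at site $2j+1$, moves right in every layer, and ends at site $2j$. Comparing positions shows that
$$R_i\text{ meets }L_j\text{ in layer }t\iff t\equiv j-i\pmod r. \tag{6}$$
So these two lines meet twice if $i\neq j$ and once if $i=j$. Write $Q_L=\sum_jq_{2j}$ and $Q_R=\sum_jq_{2j+1}$.

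**Lemma 2.** Suppose that $q_{2j}=q_{2j+1}$ for all but at most one $j$. Then there is a constant $\kappa(q)$ such that
$$\Omega(B^0,B)=\frac{\kappa(q)}{\Delta(B)}$$
for every $B^0$ of type $q$ and every $B$ of the final type $(q_1,q_0,q_3,q_2,\dots)$.

*Proof.* By (6), the denominator of each weight has degree
$$\ell=2Q_LQ_R-\sum_jq_{2j}q_{2j+1}.$$
The hypothesis gives
$$2(\deg\Delta-\ell)=(Q_L-Q_R)^2-\sum_j(q_{2j}-q_{2j+1})^2=0 .$$

Let $\Lambda$ be the ring of real symmetric polynomials in the $y_i$. Let $\Lambda'$ be the ring of polynomials that are symmetric within each block of one fixed arrangement of the final type. For $f\in\Lambda'$, substitution defines $f(B)$ for every arrangement $B$ of that type. Set
$$\Theta f=\sum_B\Omega(B^0,B)f(B),\qquad \Theta_0f=\sum_B\frac{f(B)}{\Delta(B)}.$$

The sum $\Theta_0f$ is an antisymmetric polynomial divided by the Vandermonde determinant, so it is a symmetric polynomial. Applying the two-block case of this observation to every pair, from the last layer to the first, shows that $\Theta f$ is also a polynomial. Both operators are $\Lambda$-linear and lower degrees by $\ell$.

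The ring $\Lambda'$ is a free graded $\Lambda$-module whose basis degrees are counted by the Gaussian multinomial coefficient (Borel, 1953). In particular, one basis element has degree $\deg\Delta=\ell$ and all the others have smaller degree. Both operators send the first to a constant and the others to zero. Since $\Theta_0\Delta\neq0$, we get $\Theta=\kappa\Theta_0$ for a constant $\kappa$.

At a point $y$ with distinct coordinates, the values $f(B)$ can be prescribed independently, because the elementary symmetric functions of the blocks distinguish the arrangements. Hence the coefficients of $\Theta$ and $\kappa\Theta_0$ agree. Renaming the tokens shows that $\kappa$ does not depend on $B^0$. ∎

Lemma 2 lets us compute $\kappa$ from any convenient final arrangement. We will choose one that forces a token to follow a line, and then delete that token. This deletion is analogous to the pattern reductions for Schubert varieties of Woo and Yong (2008).

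The *displacement* of a token is its number of right moves minus its number of left moves. It lies in $[-(D-1),D-1]$. In every routing,
$$\text{the displacements sum to }(D-1)(Q_R-Q_L). \tag{7}$$

**Lemma 3.** Let $D\geq4$. Suppose that a token $a$ moves left in every layer. Suppose also that every other token either has displacement $0$, or has displacement $1$ and ends at a different site from $a$. Then the factors involving $y_a$ in the denominator of the weight have product
$$\prod_{i\text{ not ending at the site of }a}(y_a-y_i).$$
If instead $a$ moves right in every layer and all other displacements are $0$, the same holds with factors $y_i-y_a$.

*Proof.* Lift positions to $\mathbb Z$. Let $\delta_t$ be the position of $i$ minus that of $a$ after layer $t$. At that time $a$ is at a left end, so the factor $y_a-y_i$ occurs in layer $t$ exactly when $\delta_t\equiv1\pmod D$.

Just before layer $t$, the token $a$ is at a right end. If $\delta_{t-1}$ is even, then $i$ is also at a right end, and $\delta_t-\delta_{t-1}\in\{0,1\}$. If $\delta_{t-1}$ is odd, then $i$ is at a left end, and $\delta_t-\delta_{t-1}\in\{1,2\}$. Thus $\delta_1,\dots,\delta_{D-1}$ take each odd value in $(\delta_0,\delta_{D-1}]$ exactly once, and take no other odd value.

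If $i$ has displacement $1$, this interval contains each residue modulo $D$ once. If $i$ has displacement $0$, it omits only the residue $\delta_{D-1}+1$. That residue is $1$ exactly when $i$ and $a$ end at the same site. This proves the first claim, and the second is its mirror image. ∎

For a nonzero vector $p=(p_0,\dots,p_{r-1})$ of nonnegative integers, put
$$k(p)=\kappa(p_0,p_0,p_1,p_1,\dots,p_{r-1},p_{r-1}),\qquad P=\sum_jp_j .$$

**Lemma 4.** We have
$$k(p)=(-1)^P\,\frac{P!}{p_0!\cdots p_{r-1}!}.$$

*Proof.* If $r=1$, the only layer has left end $1$ and right end $0$. So $\Omega=1/[B_1,B_0]$, and $k(p_0)=(-1)^{p_0^2}=(-1)^{p_0}$.

**Removing empty lines.** A routing can be described through its lines alone. At each meeting the two lines pool their tokens and divide them again, each keeping its size. The meeting has weight $1/[I,J]$, where $I$ leaves on the left-moving line and $J$ on the right-moving line.

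By (6), $R_i$ meets $L_{i+1},L_{i+2},\dots$ in cyclic order, going round twice and omitting the final $L_i$. Likewise $L_i$ meets $R_{i-1},R_{i-2},\dots$, going round twice and omitting the final $R_i$.

If $p_j=0$, every meeting with $L_j$ or $R_j$ has one outcome and weight one. Deleting these two lines leaves exactly the meeting orders of the ring with $r-1$ pairs of lines. It also leaves $\Delta(B)$ unchanged. Zero entries of $p$ may therefore be removed.

Now let $r\ge2$ and all $p_j\ge1$. Put $q=(p_0,p_0,p_1,p_1,\dots)$, and write $e_s$ for a unit vector.

**First deletion.** Mark one token at each site of $B^0$. Let $B$ be obtained by advancing every marked token one site to the right.

In a routing from $B^0$ to $B$, unmarked tokens have displacement $0$, and marked tokens have displacement $1$ or $1-D$. By (7), exactly one marked token $a$ has displacement $1-D$. It moves left in every layer, so it follows some line $L_j$.

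For each $j$, deleting $a$ is a bijection from these routings to all routings of type $q-e_{2j}$ from $B^0\setminus a$ to $B\setminus a$. By Lemmas 2 and 3, their total weight before deletion is
$$\frac{\kappa(q-e_{2j})}{\Delta(B\setminus a)\prod_{i\notin B_{2j+1}}(y_a-y_i)}=\frac{(-1)^{p_j}\,\kappa(q-e_{2j})}{\Delta(B)} .$$
The sign comes from $|B_0|+\dots+|B_{2j}|\equiv p_j\pmod 2$. Summing over $j$ gives
$$k(p)=\sum_j(-1)^{p_j}\kappa(q-e_{2j}). \tag{8}$$

**Second deletion.** Start now from an arrangement of type $q-e_{2j}$. Let $B$ be obtained by moving one token $b$ from site $2j+1$ to site $2j$.

In a routing to $B$, all other tokens have displacement $0$. By (7), $b$ has displacement $D-1$, so it follows $R_j$. Deleting it as before, we find that the total weight is
$$\frac{k(p-e_j)}{\Delta(B\setminus b)\prod_{i\notin B_{2j}}(y_i-y_b)}=\frac{(-1)^{p_j+1}\,k(p-e_j)}{\Delta(B)} .$$
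For the sign, note that the product has $2P-1-p_j$ factors and that $|B_0|+\dots+|B_{2j-1}|$ is even. Hence
$$\kappa(q-e_{2j})=(-1)^{p_j+1}k(p-e_j). \tag{9}$$

Equations (8) and (9) give $k(p)=-\sum_jk(p-e_j)$. The lemma follows by induction on $P$ from Pascal's rule for multinomial coefficients. ∎

## Appendix B: Proof of Proposition 1

We use the following standard result (Borel and Hirzebruch, 1959). It is also a case of the localization formula of Atiyah and Bott (1984).

**Fibre integration.** Let $H\subset K$ be compact connected Lie groups with a common maximal torus, whose Lie algebra is $\mathfrak t$. Let $W_H\subset W_K$ be their Weyl groups. Then $H^*(BH;\mathbb R)=\mathbb R[\mathfrak t]^{W_H}$, with linear forms in degree two. For a suitable orientation, integration along the fibre $K/H$ of $BH\to BK$ is
$$f\longmapsto\sum_{w\in W_K/W_H}w\Big(\frac fe\Big), \tag{10}$$
where $e$ is the product of the positive roots of $K$ that are not roots of $H$.

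In the real case, let $G=SO(n)$, $H=SO(d)^D$ and $p=d/2$. In the unitary case, let $G=U(n)$, $H=U(d)^D$ and $p=d$. The groups $H$, $K_t$ and $G$ share a maximal torus. It has coordinates $x_i$, with $p$ of them in each block. Regard these as tokens in an arrangement $B^0$, and put
$$y_i=x_i^2\ \text{ in the real case},\qquad y_i=x_i\ \text{ in the unitary case}.$$

The roots joining two blocks are $\pm x_i\pm x_j$ in the real case and $\pm(x_i-x_j)$ in the unitary case. So in both cases, for $H\subset K_t$,
$$e=\pm\prod_{s\equiv t\ (2)}[B^0_s,B^0_{s+1}].$$

The Weyl group of $K_t$ acts on the $y_i$ by permuting them within each pair of blocks. In the unitary case, each way of dividing the $2p$ tokens of a pair equally between its two sites corresponds to one coset for that pair. In the real case it corresponds to two, since
$$\frac{|W_{SO(4p)}|}{|W_{SO(2p)}|^2}=2\binom{2p}p .$$
On polynomials in $y$ that are symmetric within blocks, (10) is therefore a nonzero constant times the weighted sum over one layer of a routing.

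**The manifold.** Define
$$E_0=H,\qquad E_t=E_{t-1}\times_HK_t,\qquad Z_t=E_t/H ,$$
where $\times_H$ identifies $(uh,v)$ with $(u,hv)$ for $h\in H$. Then $Z_0$ is a point, and $Z_t\to Z_{t-1}$ is an oriented bundle with fibre $K_t/H$. So $Z=Z_{D-1}$ is a closed oriented manifold.

There are $\binom D2$ pairs in layers $1,\dots,D-1$. Each contributes $d^2$ to $\dim Z$ in the real case, and $2d^2$ in the unitary case. Hence $\dim Z=\dim G/H$.

Multiplication of the factors defines an $H$-equivariant map $E_{D-1}\to G$, and thus a map
$$\mu:Z\to G/H$$
with image $K_1\cdots K_{D-1}/H$.

**Its degree is nonzero.** Let $\chi_t:\mathbb R[\mathfrak t]^{W_H}\to H^*(Z_t;\mathbb R)$ be the characteristic homomorphism of the principal $H$-bundle $E_t\to Z_t$. Let $\chi$ be that of $G\to G/H$. Equivariance gives $\chi_{D-1}=\mu^*\chi$.

The principal $K_t$-bundle $E_t\to Z_{t-1}$ is induced from the $H$-bundle $E_{t-1}\to Z_{t-1}$. By naturality, integration along $Z_t\to Z_{t-1}$ sends $\chi_t(f)$ to $\chi_{t-1}(f')$, where $f'$ is the image of $f$ under (10).

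Take $f=\Delta(B^0)$, which has cohomological degree $\dim G/H$. Integrating one layer at a time and applying Lemma 2, we obtain, for a constant $\gamma\ne0$,
$$\int_Z\mu^*\chi(f)=\gamma\sum_B\Omega(B^0,B)\,\Delta(B)=\gamma\,\frac{(Dp)!}{(p!)^D}\;k(p,\dots,p).$$
By Lemma 4,
$$k(p,\dots,p)=\pm\frac{(rp)!}{(p!)^r}\neq0 .$$

Suppose that $\mu$ missed a point. It would then factor through $G/H$ with that point removed, whose top cohomology is zero, and the integral would vanish. Therefore $\mu$ is onto. Since $H\subset K_{D-1}$, we conclude that $G=K_1\cdots K_{D-1}$. ∎
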